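# On Lower Bounds for Convolution Estimators from Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $(Y_i,Z_i)$, $i\le n$, be i.i.d. pairs whose marginal densities $f,g$ belong to the Sobolev space $W_2^t(G)$, where $G$ is $\mathbb T^d$ or $\mathbb R^d$. We study estimators of $f*g$ that use only the two marginal empirical measures, as convolutions of kernel or wavelet density estimators do. If the dependence within pairs is unrestricted, the minimax rate of such estimators over sufficiently large Sobolev balls, in $L^p(G)$ with $2<p\le\infty$, is $n^{-1/2}+n^{-(2t+d/p)/(2t+d)}$. One of them satisfies a central limit theorem under every joint law if and only if $t\ge d(1/2-1/p)$. In this model, therefore, the condition $t>1/2$ in Nickl's limit theorem in $\mathsf C_0(\mathbb R)$ can be relaxed to $t\ge1/2$ and no further. For $t>d/4$ we also obtain the minimax rate in the supremum norm as a function of the strength of the dependence. The lower bounds come from two mixtures of Poisson models that have different convolutions but exactly the same law of the observations.

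**Keywords** Convolutions · Minimax lower bounds · Broken sample · Density estimator

**Mathematics Subject Classification** Primary 62G07 · 62C20 · Secondary 60F17 · 60G55

## 1 Introduction

Suppose that samples of size $n$ are available from two densities $f$ and $g$ on $G\in\{\mathbb T^d,\mathbb R^d\}$. Although neither density can be estimated at rate $n^{-1/2}$ in a nonparametric model, their convolution often can, see Frees [7], Schick and Wefelmeyer [17, 18], and Giné and Mason [9]. Nickl [15, Propositions 4 and 5] showed that, for $f,g\in W_2^t(\mathbb R)$ with $t>1/2$, the convolution of two rate-optimal kernel or wavelet estimators obeys a central limit theorem in $\mathsf C_0(\mathbb R)$. He controls the quadratic remainder by Young's inequality. His rate of convergence is therefore valid however the two samples depend on each other.

The number $1/2$ looks like a by-product of this method. The value $f*g(0)$ is a bilinear functional, and for independent samples such functionals are estimable at rate $n^{-1/2}$ down to smoothness $d/4$, see [2, 19]. We show that, once dependence between the samples is allowed, $d/2$ is the true threshold for all estimators based on the two empirical measures.

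To see the difficulty, let the pairs $(Y_i,Z_i)$ be i.i.d. with an arbitrary joint law. Then $f*g$ is the density that $Y+Z$ would have under independence. A convolution of kernel estimators with bandwidth $h$ is a double sum over all $(Y_i,Z_l)$, and the terms with $i=l$ can contribute a bias of order $(nh^d)^{-1}$. This bias is well known for particular estimators of related functionals [4, 14], and it is usually removed by deleting the diagonal or splitting the sample. Both remedies require knowing which observations belong together. That information is absent from the marginal empirical measures, and it is absent from the data if, for example, two anonymous surveys were answered by the same people.

One could still hope to estimate the bias. Our main construction shows that this is impossible. The fluctuations of the first sample near $y$ and of the second near $-y$ may be correlated because the samples share individuals, or because $f$ and $g$ oscillate together. In Sect. 2 we arrange for these two effects to be exactly indistinguishable in a Poisson model, and nearly so for fixed sample size. In Sect. 3 we deduce the lower bound

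$$n^{-1/2}+(\varepsilon/n)^{(2t+d/p)/(2t+d)}\tag{1}$$

for the $L^p$-error, $2<p\le\infty$, of any estimator based on the marginal empirical measures. Here $\varepsilon$ bounds the total variation distance of the joint law from independence. We show that (1) is attained for every $t>0$ if $\varepsilon$ is bounded away from zero. It is attained for every $\varepsilon$ if $t>d/4$ and either $G=\mathbb T^d$ or $p=\infty$. The resulting smoothness thresholds are collected in Sect. 4.

Paired data whose links have been lost are called broken samples [5]. The work on them in [1, 5, 10] concerns inference on the links or on the dependence, whereas here the dependence is a nuisance and the parameter involves only the marginals. The idea that a random perturbation of a signal can imitate a change in the noise appears in the lower bounds of Wang, Brown, Cai and Levine [20] for variance estimation. The second term of (1) has the form familiar from density estimation under contamination [13], with $\varepsilon/n$ as the contamination level. Our first estimator uses two known devices: shrinkage within a confidence set, in the spirit of Donoho [6], and selection of whole dyadic blocks, as in [11].

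## 2 Unlinked Samples

### 2.1 Function Spaces and Models

We identify $\mathbb T^d$ with $[-1/2,1/2)^d$ and write $F\mu(u)=\int e^{-2\pi iu\cdot x}d\mu(x)$. Integrals over the dual group are taken with respect to Lebesgue or counting measure. The norm of $W_2^t(G)$ is $\|f\|_{t,2}=\|(1+|u|^2)^{t/2}Ff\|_2$, and $r'$ is the exponent conjugate to $r$. Throughout,

$$t>0,\qquad 2<p\le\infty,\qquad \gamma=\frac{2t+d/p}{2t+d},\qquad t_p=d\Big(\frac12-\frac1p\Big).$$

Note that $\gamma\ge1/2$ if and only if $t\ge t_p$. We put $\mathsf B_p=L^p(G)$ for $p<\infty$ and $\mathsf B_\infty=\mathsf C_0(G)$.

Let $\mathcal J_t$ be the set of laws $\pi$ on $G\times G$ whose marginals $\mathbb P^Y,\mathbb P^Z$ have densities $f,g\in W_2^t(G)$. With $d_{TV}(\pi,\pi')=\sup_A|\pi(A)-\pi'(A)|$, it is complete for the metric

$$d_{TV}(\pi,\pi')+\|f-f'\|_{t,2}+\|g-g'\|_{t,2}.$$

For $0\le\varepsilon\le1$ set

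$$\mathcal J_t(L,\varepsilon)=\{\pi\in\mathcal J_t:\ \|f\|_{t,2}\le L,\ \|g\|_{t,2}\le L,\ d_{TV}(\pi,\mathbb P^Y\otimes\mathbb P^Z)\le\varepsilon\}.$$

Thus $\varepsilon=0$ means independence, and $\varepsilon=1$ imposes no restriction. Fix a smooth, even, compactly supported density $f_0$ that equals $1$ on $[-1/4,1/4]^d$, with $f_0\equiv1$ on the torus. We always assume $L>\|f_0\|_{t,2}$.

**Definition 1** Let $(Y_i,Z_i)$, $i\le n$, be i.i.d. with law $\pi$, and let $\mathbb P_n^Y,\mathbb P_n^Z$ be the marginal empirical measures. An *unlinked estimator* is a measurable, possibly randomized, function of $(\mathbb P_n^Y,\mathbb P_n^Z)$ with values in $\mathsf B_p$.

The definition covers the convolution of any two density estimators that ignore the order of their samples, even if they are tuned jointly.

We use three classical inequalities. The Hausdorff–Young inequality states that $\|F^{-1}v\|_r\le\|v\|_{r'}$ for $r\ge2$. Put $N_j=2^{jd}$. If $FK$ vanishes outside $\{|u|_\infty\le2^{j+1}\}$, then Nikolskii's inequality gives

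$$\|K\|_s\le CN_j^{1/r-1/s}\|K\|_r,\qquad 2\le r\le s\le\infty.\tag{2}$$

Finally, for centered i.i.d. variables in a separable Hilbert space and $2\le r<\infty$, Rosenthal's inequality (see [16]) reads

$$E\Big\|\sum_{i\le n}X_i\Big\|^r\le C_r\big[(nE\|X_1\|^2)^{r/2}+nE\|X_1\|^r\big].\tag{3}$$

Constants $c,C$ never depend on $n$, $j$ or $\varepsilon$.

### 2.2 Two Mixtures That Cannot Be Distinguished

The construction starts from the fact that a compactly supported law on $\mathbb R^3$ is not determined by its Laplace transform on the surface $\{(x,y,xy)\}$.

**Lemma 1** *There are probability densities $w_+,w_-$ on $[-1,1]^3$ under which the coordinates $(\xi,\zeta,\tau)$ satisfy $E_\pm\xi=E_\pm\zeta=0$, $E_+\xi\zeta>E_-\xi\zeta$, and*

$$E_+e^{\xi x+\zeta y+\tau xy}=E_-e^{\xi x+\zeta y+\tau xy}\qquad\text{for all }x,y\in\mathbb R.$$

*Proof* Take $\eta\in C_c^\infty((-1,1)^3)$ with $\int\eta=1$ and $\eta(-\xi,-\zeta,\tau)=\eta(\xi,\zeta,\tau)$. Put $D=\partial_\xi\partial_\zeta\eta+\partial_\tau\eta$. Integration by parts gives

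$$\int e^{\xi x+\zeta y+\tau xy}D=\int(xy-xy)e^{\xi x+\zeta y+\tau xy}\eta=0,\qquad\int\xi\zeta D=1.$$

In particular $\int D=0$ and $D\ne0$. Let $w_\pm$ be the positive and negative parts of $D$, divided by their common integral. They inherit the symmetry of $\eta$, so $\xi$ and $\zeta$ are centered. □

Divide $S=(0,1/4)^d$ into $N=m^d$ cubes $S_i=x_i+(0,h)^d$, where $h=1/(4m)$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. Set $\psi_i=\psi((\cdot-x_i)/h)$, $R_\xi=\sum_i\xi_i\psi_i$, and $\check K(x)=K(-x)$. If all $|\xi_i|\le1$, then

$$\|R_\xi\|_2\le1,\qquad\|R_\xi\|_{t,2}\le C_\psi h^{-t}.\tag{4}$$

For integer $t$ this follows from the disjointness of the supports, and for other $t$ by interpolation.

Let $\mu>0$ be a nominal sample size and let $0<\lambda\le4^{-d}/2$. Define $a>0$ by

$$a^2=\frac{\lambda}{\mu Nh^{2d}}=\frac{4^d\lambda}{\mu h^d},\tag{5}$$

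and suppose that $a\le1/2$. For $\theta=(\xi_i,\zeta_i,\tau_i)_{i\le N}\in[-1,1]^{3N}$ put

$$f_\theta=f_0+aR_\xi,\qquad g_\theta=f_0+a\check R_\zeta.$$

Let $\Lambda_\theta$ be the law on $G\times G$ with density

$$\frac1{Nh^{2d}}\sum_i1_{S_i}(y)1_{S_i}(-z)\big(1+\tau_i\psi_i(y)\psi_i(-z)\big).$$

Its marginal densities are $U=4^d1_S$ and $\check U$. The functions

$$\tilde f_\theta=\frac{f_\theta-\lambda U}{1-\lambda},\qquad\tilde g_\theta=\frac{g_\theta-\lambda\check U}{1-\lambda}$$

are probability densities, and we define

$$\pi_\theta=\lambda\Lambda_\theta+(1-\lambda)\tilde f_\theta\otimes\tilde g_\theta.$$

The marginal densities of $\pi_\theta$ are $f_\theta$ and $g_\theta$. Both $\pi_\theta$ and $f_\theta\otimes g_\theta$ dominate $(1-\lambda)^2\tilde f_\theta\otimes\tilde g_\theta$, so

$$d_{TV}(\pi_\theta,f_\theta\otimes g_\theta)\le2\lambda.\tag{6}$$

Let $\Pi_\pm=w_\pm^{\otimes N}$ be the two priors for $\theta$.

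We begin with a Poisson experiment. Given $\theta$, take three independent Poisson processes: pairs with intensity $\mu\lambda\Lambda_\theta$, single $Y$-points with intensity $\mu(1-\lambda)\tilde f_\theta$, and single $Z$-points with intensity $\mu(1-\lambda)\tilde g_\theta$. Let $\mathcal Y$ be the point process of all $Y$-points, paired or not, and define $\mathcal Z$ likewise.

**Proposition 1** *The joint law of $(\mathcal Y,\mathcal Z)$ is the same under $\Pi_+$ and $\Pi_-$.*

*Proof* Let $b_1,b_2:G\to(-1,0]$ be measurable. By the formula for the Laplace functional of a Poisson process,

$$E_\theta\prod_{y\in\mathcal Y}(1+b_1(y))\prod_{z\in\mathcal Z}(1+b_2(z))=\exp\Big\{\mu\int b_1f_\theta+\mu\int b_2g_\theta+\mu\lambda\int b_1(y)b_2(z)\,d\Lambda_\theta\Big\}.$$

Put $s_i=\mu a\int b_1\psi_i$ and $s_i'=\mu a\int b_2\check\psi_i$. By (5), the right-hand side is a factor free of $\theta$ times

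$$\prod_i\exp(\xi_is_i+\zeta_is_i'+\tau_is_is_i').$$

By Lemma 1, its integrals with respect to $\Pi_+$ and $\Pi_-$ agree. Regard $(\mathcal Y,\mathcal Z)$ as a point process on two disjoint copies of $G$. Its Laplace functional determines its law [12], and the claim follows. □

Let $M_k^\pm$ be the law of the two marginal point measures of $k$ i.i.d. pairs from $\pi_\theta$, when $\theta\sim\Pi_\pm$.

**Lemma 2** *There are absolute constants $C,\mu_0$ such that $d_{TV}(M_k^+,M_k^-)\le C\sqrt\lambda$ whenever $\mu\ge\mu_0$ and $|k-\mu|\le4\sqrt\mu$.*

*Proof* Let $M_{k,l}^\pm$ be the corresponding law when exactly $l$ pairs come from $\Lambda_\theta$ and the others from $\tilde f_\theta\otimes\tilde g_\theta$. If $B$ is binomial with parameters $k$ and $\lambda$, then $M_k^\pm=\sum_l\Pr(B=l)M_{k,l}^\pm$.

Let $\rho$ be the Poisson mass function with mean $\mu_1=\mu(1-\lambda)$. In the Poisson experiment, condition on $|\mathcal Y|=|\mathcal Z|=k$. The sizes of the three processes are independent of $\theta$, and the conditional probability of having $l$ pairs is

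$$\omega_l=\frac{\Pr(B=l)\rho(k-l)}{E\rho(k-B)}.$$

Proposition 1 therefore gives $\sum_l\omega_lM_{k,l}^+=\sum_l\omega_lM_{k,l}^-$. Consequently

$$d_{TV}(M_k^+,M_k^-)\le\sum_l|\omega_l-\Pr(B=l)|=\frac{E|\rho(k-B)-E\rho(k-B)|}{E\rho(k-B)}.$$

Fourier inversion yields

$$|\rho(l+1)-\rho(l)|\le\int_{-\pi}^\pi|x|e^{-\mu_1(1-\cos x)}dx\le C/\mu.$$

Hence the numerator is at most $C\mu^{-1}(\operatorname{Var}B)^{1/2}\le C\sqrt{\lambda/\mu}$. With probability at least $3/4$ we have $|B-\lambda k|\le\sqrt k$, and then $|k-B-\mu_1|\le6\sqrt\mu$. By Stirling's formula the denominator is at least $c/\sqrt\mu$. □

We now show that the convolutions differ under the two priors. The construction is embedded near an arbitrary law, which will be needed for Theorem 2.

**Proposition 2** *There is $\lambda_0=\lambda_0(d)\in(0,1/2]$ with the following property. Given $\pi^*\in\mathcal J_t$, $\alpha\in(0,1]$ and $\delta>0$, there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $0<\lambda\le\lambda_0$, one can choose $\mu$ and $m$ so that*

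$$\|f_\theta-f_0\|_{t,2}\le\delta,\qquad\|g_\theta-f_0\|_{t,2}\le\delta\qquad\text{for all }\theta,$$

*and every unlinked estimator $T_n$ satisfies*

$$\sup_\theta\ \Pr\nolimits_{(1-\alpha)\pi^*+\alpha\pi_\theta}\big(\|T_n-f*g\|_p>c(\lambda/n)^\gamma\big)\ge1/3.$$

*Here $f,g$ are the marginal densities of $(1-\alpha)\pi^*+\alpha\pi_\theta$.*

*Proof* Take $\mu=\alpha n$, and let $m$ be the largest integer for which $C_\psi ah^{-t}\le\delta$. The first assertion follows from (4). By (5), as $n\to\infty$ and uniformly in $\lambda$,

$$h\asymp(\lambda/n)^{1/(2t+d)}\to0,\qquad a\asymp h^t.$$

The number of observations drawn from $\pi_\theta$ is binomial with mean $\mu$, and it lies within $4\sqrt\mu$ of $\mu$ with probability at least $15/16$. Given this number, the remaining observations are independent of those and of $\theta$. By Lemma 2, the two mixture laws of $(\mathbb P_n^Y,\mathbb P_n^Z)$ are at total variation distance at most $1/16+C\sqrt{\lambda_0}$. We choose $\lambda_0\le4^{-d}/2$ so that this is at most $1/8$.

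Fix a smooth, even, nonzero function $\chi:\mathbb R^d\to[0,1]$ supported in $\{1\le|u|\le2\}$. Put $\varphi_h=F^{-1}[\chi(h\,\cdot)]$ and $\Gamma(K)=\int K\varphi_h$. We have $\|\varphi_h\|_1\le C$ (on the torus by Poisson summation) and $\|\varphi_h\|_\infty\le Ch^{-d}$. Therefore

$$|\Gamma(K)|\le Ch^{-d/p}\|K\|_p.\tag{7}$$

Moreover, $\Gamma(K_1*K_2)=\int\chi(hu)FK_1FK_2\,du$.

Write $f=f_*+\alpha aR_\xi$ and $g=g_*+\alpha a\check R_\zeta$, where $f_*,g_*$ are fixed elements of $W_2^t(G)$. The $L^2$-norms of $Ff_*$ and $Fg_*$ on $\{|u|\ge1/h\}$ are $o(h^t)=o(a)$. By the Cauchy–Schwarz inequality, uniformly in $\theta$,

$$\Gamma(f*g)=\alpha^2a^2\Big(\sum_{i,l}H_{il}\xi_i\zeta_l+o(1)\Big),\qquad H_{il}=\int\chi(hu)F\psi_i\overline{F\psi_l}\,du.$$

The matrix $H$ is real and symmetric, and $0\le H\le h^dI$ by Plancherel's theorem. Let $\hat\psi$ be the Euclidean Fourier transform of $\psi$. A change of variables, or a Riemann sum on the torus, shows that

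$$\operatorname{tr}H\to\kappa_0:=4^{-d}\int_{\mathbb R^d}\chi|\hat\psi|^2.$$

We have $\kappa_0>0$, since $\hat\psi$ is analytic and nonzero.

Under either prior the pairs $(\xi_i,\zeta_i)$ are independent, bounded and centered. Thus $\sum H_{il}\xi_i\zeta_l$ has mean $(\operatorname{tr}H)E_\pm\xi\zeta$ and variance at most $C\sum H_{il}^2\le CNh^{2d}\to0$. It follows that $\Gamma(f*g)/(\alpha a)^2$ converges in $\Pi_\pm$-probability to $\kappa_0E_\pm\xi\zeta$, and these two limits differ.

Test between the priors by choosing the limit nearer to $\Gamma(T_n)/(\alpha a)^2$. Since $a^2h^{d/p}\asymp(\lambda/n)^\gamma$, inequality (7) shows that, for small $c$, each error probability is at most the supremum in the proposition plus $o(1)$. The two error probabilities add up to at least $7/8$, which completes the proof. □

## 3 Rates of Convergence for Convolutions

### 3.1 Lower Bounds

**Theorem 1** *Let $G$ be $\mathbb T^d$ or $\mathbb R^d$, and let $t>0$, $2<p\le\infty$ and $L>\|f_0\|_{t,2}$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $\varepsilon\in[0,1]$ and all unlinked estimators $T_n$,*

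$$\sup_{\pi\in\mathcal J_t(L,\varepsilon)}\Pr\nolimits_\pi\Big(\|T_n-f*g\|_p>c\big(n^{-1/2}+(\varepsilon/n)^\gamma\big)\Big)\ge\frac13.$$

*Proof* It suffices to treat the two terms separately. For the second, with $\varepsilon>0$, apply Proposition 2 with $\alpha=1$, $\delta=L-\|f_0\|_{t,2}$ and $\lambda=\lambda_0\varepsilon$. By (6), all $\pi_\theta$ belong to $\mathcal J_t(L,\varepsilon)$.

For the first, put $\psi_*=\psi(4\,\cdot)$. Take independent coordinates with $g=f_0+\delta\check\psi_*$, and with $f$ equal to either $f_0$ or $f_0+\delta n^{-1/2}\psi_*$. The $\chi^2$-divergence between the two laws of the sample is at most $e^{\delta^2}-1$. For small $\delta$, both models are admissible and their total variation distance is at most $1/3$. The convolutions differ by $\delta n^{-1/2}\psi_**g$, and the continuous function $\psi_**g$ takes the value $\delta\|\psi_*\|_2^2>0$ at the origin. The two-point testing bound gives the result. □

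The limit theorems in [15] concern fixed densities, so a minimax bound alone does not prevent their extension. The next theorem does.

**Theorem 2** *Let $G,t,p$ be as in Theorem 1, let $T_n$ be any sequence of unlinked estimators, and let $0<\delta_n=o(n^{-\gamma})$. The set of $\pi\in\mathcal J_t$ for which $\|T_n-f*g\|_p=O_{\Pr}(\delta_n)$ is of first category in $\mathcal J_t$. In particular, its complement is dense.*

*Proof* The set is contained in the union over $M\in\mathbb N$ of

$$\mathcal C_M=\{\pi:\ \Pr\nolimits_\pi(\|T_n-f*g\|_p>M\delta_n)\le1/4\text{ for all }n\ge M\}.$$

For fixed $n$, the law of the sample is continuous in $\pi$ in total variation. By Young's inequality, $\pi\mapsto f*g$ is continuous into $L^1\cap L^\infty$. The probabilities above are therefore lower semicontinuous in $\pi$, and $\mathcal C_M$ is closed.

Suppose that $\mathcal C_M$ contains a ball with center $\pi^*$. Apply Proposition 2 with $\delta=1$ and $\lambda=\lambda_0$. The marginals of $\pi_\theta$ are bounded in $W_2^t(G)$, so for a sufficiently small fixed $\alpha$ all the laws $(1-\alpha)\pi^*+\alpha\pi_\theta$ lie in this ball. For large $n$ we have $M\delta_n<c(\lambda_0/n)^\gamma$, a contradiction. Thus $\mathcal C_M$ has empty interior, and the last assertion follows from Baire's theorem. □

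### 3.2 Upper Bounds

We need two facts about a single sample. In both, $\mathbb P_n$ is the empirical measure of $n$ i.i.d. observations from a law $\mathbb P$ whose density satisfies $\|f\|_2\le L$. Then $\|f\|_r\le1+L$ for $1\le r\le2$.

**Lemma 3** *Let $K\in L^2(G)$ be real, with $FK=0$ outside $\{|u|_\infty\le2^{j+1}\}$. If $N_j\le n$, then*

$$E\|(\mathbb P_n-\mathbb P)*K\|_p\le Cn^{-1/2}N_j^{(1/4-1/p)_+}\|K\|_2.$$

*Proof* By (2) we may assume $p\le4$. Apply (3) at each point and integrate to obtain

$$E\|(\mathbb P_n-\mathbb P)*K\|_p^p\le Cn^{-p/2}\|K^2*f\|_{p/2}^{p/2}+Cn^{1-p}\|K\|_p^p.$$

Now $\|K^2*f\|_{p/2}\le(1+L)\|K\|_2^2$, and $\|K\|_p\le Cn^{1/2-1/p}\|K\|_2$ by (2). □

Partition the dual group into the blocks $B_0=\{|u|_\infty<1\}$ and $B_j=\{2^{j-1}\le|u|_\infty<2^j\}$, $j\ge1$. The measure of $B_j$ is at most $2^dN_j$. Write $|\cdot|_{r,j}$ for the norm of $L^r(B_j)$, and set $j_1=\lceil\log\log n\rceil$ and $j_2=\lceil\log^2n\rceil$.

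**Lemma 4** *For $4\le q<\infty$ there is $\kappa=\kappa(q,d)$ such that, with probability tending to one uniformly in $f$,*

$$|F(\mathbb P_n-\mathbb P)|_{q,j}\le\kappa N_j^{1/q}n^{-1/2}\qquad\text{for all }j_1\le j\le j_2.\tag{8}$$

*Proof* Put $X=n|F(\mathbb P_n-\mathbb P)|_{q,j}$. Applying (3) at each frequency gives $EX\le(\kappa-1)\sqrt nN_j^{1/q}$ for a suitable $\kappa$. By duality, $X$ is the supremum of $\sum_i(A_v(Y_i)-EA_v(Y_1))$, where

$$A_v(y)=\operatorname{Re}\int_{B_j}v(u)e^{-2\pi iu\cdot y}du$$

and $v$ ranges over a countable dense subset of the unit ball of $L^{q'}(B_j)$. We have $\|A_v\|_\infty\le CN_j^{1/q}$. The Hölder and Hausdorff–Young inequalities give

$$EA_v(Y_1)^2\le\|A_v\|_q^2\|f\|_{(q/2)'}\le1+L.$$

A supremum $X$ of sums of $n$ centered i.i.d. variables, each bounded by $b$ and of variance at most $s^2$, satisfies $\operatorname{Var}X\le ns^2+2bEX$ [3, Theorem 11.10]. Hence $\operatorname{Var}X\le C(n+\sqrt nN_j^{2/q})$. By Chebyshev's inequality, (8) fails for a given $j$ with probability at most $C(N_j^{-2/q}+n^{-1/2})$. The sum of these bounds over $j_1\le j\le j_2$ tends to zero. □

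We now define the first estimator. For $q\ge4$ put

$$\sigma=\frac{1/p}{1/2-1/q},\qquad\omega=1-\frac\sigma2.$$

As $q\to\infty$ we have $\sigma\to2/p$ and $\omega\to1/p'$. We may thus fix $q$ so that

$$\sigma<1,\qquad\omega(2t+d)>d/p'.\tag{9}$$

For $j_1\le j\le j_2$, let $v_j^Y$ be the element of least $L^2(B_j)$-norm in the closed convex set

$$\{v:\ |v-F\mathbb P_n^Y|_{q,j}\le\kappa N_j^{1/q}n^{-1/2}\},$$

and define $v_j^Z$ likewise. These elements depend continuously on the data, and by uniqueness they satisfy $v(-u)=\overline{v(u)}$. Call $j$ *retained* if $j<j_1$, or if $j_1\le j\le j_2$ and

$$|v_j^Y|_{2,j}+|v_j^Z|_{2,j}>(N_j/n)^{1/2}.$$

The unlinked estimator $\hat T_n$ is defined, on each $B_j$, by

$$F\hat T_n=\begin{cases}F\mathbb P_n^Y\,F\mathbb P_n^Z&\text{if }j\text{ is retained},\\ v_j^Yv_j^Z&\text{if }j\le j_2\text{ is not retained},\\0&\text{if }j>j_2.\end{cases}$$

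It does not depend on $L$. For $p=\infty$ we may take $q=4$, and then it does not depend on $t$ either.

**Theorem 3** *Let $G$ be $\mathbb T^d$ or $\mathbb R^d$, and let $t>0$ and $2<p\le\infty$.*

1. *Uniformly over $\mathcal J_t(L,1)$, we have $\|\hat T_n-f*g\|_p=O_{\Pr}(n^{-1/2}+n^{-\gamma})$. This remains true under an arbitrary joint distribution of the two samples, provided each sample is i.i.d.*
2. *If $t\ge t_p$, then for every $\pi\in\mathcal J_t$ the sequence $\sqrt n(\hat T_n-f*g)$ converges in law in $\mathsf B_p$ to a centered Gaussian variable.*

*Proof* Put $\Delta^Y=F\mathbb P_n^Y-Ff$, $\Delta^Z=F\mathbb P_n^Z-Fg$, and

$$\ell_j=F^{-1}\big[(\Delta^YFg+\Delta^ZFf)1_{B_j}\big].$$

Then

$$\hat T_n-f*g=\sum_{j\text{ retained}}\ell_j+F^{-1}r_n,\tag{10}$$

where $r_n=\Delta^Y\Delta^Z$ on the retained blocks and $r_n=F\hat T_n-FfFg$ elsewhere. By the Hausdorff–Young inequality, the last term has $L^p$-norm at most $\|r_n\|_{p'}$.

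*The remainder.* By (3) and the Cauchy–Schwarz inequality, the blocks with $j<j_1$ contribute at most $CN_{j_1}/n=o(n^{-1/2})$ in expectation. Since $|FfFg|\le1$, the blocks with $j>j_2$ together contribute at most $(C2^{-2tj_2})^{1/p'}=o(n^{-1/2})$.

For the other blocks we work on the event that (8) holds for both samples. Let

$$a_j=|Ff|_{2,j}+|Fg|_{2,j},\qquad x_j=na_j^2/N_j.$$

We claim that

$$|r_n|_{p',j}\le Cn^{-1}N_j^{1/p'}\min(1,x_j^\omega),\qquad j_1\le j\le j_2.\tag{11}$$

On our event, $Ff$ belongs to the set defining $v_j^Y$. Hence $|v_j^Y|_{2,j}\le|Ff|_{2,j}$, and $e^Y=v_j^Y-Ff$ satisfies

$$|e^Y|_{2,j}\le2a_j,\qquad|e^Y|_{q,j}\le2\kappa N_j^{1/q}n^{-1/2}.\tag{12}$$

The analogous bounds hold for $Z$.

If $j$ is retained, then $x_j>1$. Since $2p'\le q$, Hölder's inequality and (8) give $|\Delta^Y\Delta^Z|_{p',j}\le CN_j^{1/p'}/n$, which is (11).

If $j$ is not retained, the second bound in (12) and Hölder's inequality give $a_j\le C(N_j/n)^{1/2}$, that is, $x_j\le C$. Define $b$ by

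$$\frac1b=\frac12-\frac1p=\frac{1-\sigma}2+\frac\sigma q.$$

On this block $r_n=e^Yv_j^Z+e^ZFf$. Interpolating between the bounds in (12), we obtain

$$|r_n|_{p',j}\le a_j\big(|e^Y|_{b,j}+|e^Z|_{b,j}\big)\le Ca_j^{2-\sigma}\big(N_j^{1/q}n^{-1/2}\big)^\sigma=Cn^{-1}N_j^{1/p'}x_j^\omega.$$

This proves (11).

Put $c_n=\sup_{j\ge j_1}2^{jt}a_j$. Then $c_n\le CL$, and $c_n\to0$ for fixed $f,g\in W_2^t(G)$. We have $x_j\le nc_n^22^{-j(2t+d)}$. After inserting this in (11), condition (9) leaves two geometric series, split at $2^{j(2t+d)}=nc_n^2$. Their sum is at most

$$Cn^{-1}(nc_n^2)^{d/(p'(2t+d))}=Cn^{-\gamma}c_n^{2d/(p'(2t+d))}.\tag{13}$$

This is $O(n^{-\gamma})$ uniformly, and $o(n^{-\gamma})$ for fixed $f,g$.

*The linear terms.* On our event, every retained index satisfies $2^j\le Cn^{1/(2t+d)}$. For large $n$, all $j$ in this nonrandom range have $N_j\le n$, so Lemma 3 gives

$$E\|\ell_j\|_p\le Cn^{-1/2}2^{j(s_p-t)},\qquad s_p:=d(1/4-1/p)_+<t_p.\tag{14}$$

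If $t\ge t_p$, these bounds have sum $O(n^{-1/2})$. If $t<t_p$, their sum over this range is at most

$$Cn^{-1/2}n^{(t_p-t)/(2t+d)}=Cn^{-\gamma}.$$

This proves Part 1, since we have used only the law of each sample separately.

Now let $t\ge t_p$ and fix $\pi$. By (10), (13) and (14),

$$\sqrt n(\hat T_n-f*g)=\sqrt n\sum_{j<j_1}\ell_j+o_{\Pr}(1).$$

For fixed $k$, the variable $\sqrt n\sum_{j\le k}\ell_j$ is a normalized sum of bounded, centered i.i.d. elements of the Hilbert space of $L^2$-functions with spectrum in $B_0\cup\dots\cup B_k$. By (2), this space imbeds continuously into $\mathsf B_p$. The Hilbert space central limit theorem thus yields a centered Gaussian limit in $\mathsf B_p$.

By (14), $\sqrt nE\|\sum_{k<j<j_1}\ell_j\|_p\le C2^{k(s_p-t)}$ for all large $n$. The Gaussian laws just obtained are therefore Cauchy in the bounded Lipschitz metric as $k\to\infty$. Their limit is centered Gaussian, and it is the limit law of $\sqrt n(\hat T_n-f*g)$. □

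A different estimator is needed to profit from weak dependence. Let $\chi_0:\mathbb R^d\to[0,1]$ be smooth and even, equal to $1$ for $|u|_\infty\le1$ and to $0$ for $|u|_\infty\ge2$. Define kernels by $Fk_0=\chi_0$ and $Fk_j=\chi_0(2^{-j}\cdot)-\chi_0(2^{1-j}\cdot)$ for $j\ge1$. Then $\|k_j\|_1\le C$ and $\|k_j\|_\infty\le CN_j$. On $\mathcal J_t(L,1)$, the Cauchy–Schwarz inequality gives

$$\|k_j*f*g\|_\infty\le A_j:=L^22^{-2(j-1)t}.$$

Write $[x]_A=\max(-A,\min(x,A))$, let $j_*$ be the largest integer with $2^{j_*}\le n^{1/(4t)}$, and put

$$\tilde T_n=\sum_{j\le j_*}\big[k_j*\mathbb P_n^Y*\mathbb P_n^Z\big]_{A_j}.$$

This unlinked estimator depends neither on $\varepsilon$ nor on $p$.

**Theorem 4** *Let $t>d/4$ and $2<p\le\infty$, and suppose that $G=\mathbb T^d$ or $p=\infty$. Then, for all $\varepsilon\in[0,1]$,*

$$\sup_{\pi\in\mathcal J_t(L,\varepsilon)}E_\pi\|\tilde T_n-f*g\|_p\le C\big(n^{-1/2}+(\varepsilon/n)^\gamma\big).$$

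*Proof* Under our assumption $\|\cdot\|_p\le\|\cdot\|_\infty$, so the omitted blocks contribute at most $\sum_{j>j_*}A_j\le Cn^{-1/2}$. Note that $N_{j_*}\le n^{d/(4t)}\le n$.

Put $m_{il}=(\delta_{Y_i}-\mathbb P^Y)*(\delta_{Z_l}-\mathbb P^Z)$. The mean $\nu$ of $m_{ii}$ is the law of $Y_1+Z_1$ minus $\mathbb P^Y*\mathbb P^Z$, so $|\nu|(G)\le2\varepsilon$. We decompose

$$k_j*\mathbb P_n^Y*\mathbb P_n^Z-k_j*f*g=L_j+D_j+O_j+b_j,$$

where

$$L_j=(\mathbb P_n^Y-\mathbb P^Y)*k_j*g+(\mathbb P_n^Z-\mathbb P^Z)*k_j*f,\qquad b_j=n^{-1}k_j*\nu,$$

$$D_j=n^{-2}\sum_ik_j*(m_{ii}-\nu),\qquad O_j=n^{-2}\sum_{i\ne l}k_j*m_{il}.$$

After truncation at $A_j$, the error of the $j$th summand is bounded pointwise by

$$|L_j|+|D_j|+|O_j|+\min(|b_j|,2A_j).$$

Lemma 3 and $t>d/4$ give $\sum_{j\le j_*}E\|L_j\|_p\le Cn^{-1/2}$. Next, $E|FD_j(u)|^2\le16n^{-3}$ for every $u$. The Hausdorff–Young inequality then gives $E\|D_j\|_p\le CN_jn^{-3/2}$, and the sum over $j\le j_*$ is $O(n^{-1/2})$.

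For $O_j$ we use the usual decoupling and moment argument for $U$-statistics, cf. [9]. The sum over $i\ne l$ equals four times the average, over all $I\subseteq\{1,\dots,n\}$, of the sum over $i\in I$ and $l\notin I$. For fixed $I$, the families $(Y_i)_{i\in I}$ and $(Z_l)_{l\notin I}$ are independent.

Write $k_j*m_{il}(x)=h_x(Y_i,Z_l)$. The kernel $h_x$ is centered in each argument, and we take its norms with respect to $\mathbb P^Y\otimes\mathbb P^Z$. Put $W(y)=\sum_{l\notin I}h_x(y,Z_l)$. Apply (3) first conditionally on the $Z_l$, and then to $W$. For $2\le r<\infty$ this gives

$$\begin{aligned}E\Big|\sum_{i\in I}W(Y_i)\Big|^r&\le Cn^{r/2}E\|W\|_{L^2(\mathbb P^Y)}^r+CnE\|W\|_{L^r(\mathbb P^Y)}^r\\&\le Cn^r\|h_x\|_2^r+Cn^{1+r/2}\|h_x\|_r^r.\end{aligned}$$

Now $\|h_x\|_s^s\le4^s(|k_j|^s*f*g)(x)$, and $f*g$ is a density bounded by $L^2$. Integrating in $x$ and averaging over $I$, we obtain

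$$E\|O_j\|_r^r\le Cn^{-2r}\big(n^rN_j^{r/2}+n^{1+r/2}N_j^{r-1}\big)\le Cn^{-r}N_j^{r/2}.$$

If $p<\infty$, take $r=p$. If $p=\infty$, use (2) with $r$ so large that $(1/2+1/r)d/(4t)\le1/2$. In both cases $\sum_{j\le j_*}E\|O_j\|_p\le Cn^{-1/2}$.

Finally, $\|b_j\|_1\le C\varepsilon/n$ and $\|b_j\|_\infty\le CN_j\varepsilon/n$. Hence

$$\sum_j\|\min(|b_j|,2A_j)\|_p\le C(\varepsilon/n)^{1/p}\sum_j\min\big(2^{jd}\varepsilon/n,\,2^{-2jt}\big)^{1/p'}\le C(\varepsilon/n)^\gamma.\qquad\square$$

## 4 Some Consequences

### 4.1 Minimax Rates and Smoothness Thresholds

We call $r_n$ the *unlinked minimax rate* over a sequence of models if two conditions hold. Some unlinked estimator has error $O_{\Pr}(r_n)$ uniformly over the models. And, for some $c>0$ and all large $n$, every unlinked estimator has error larger than $cr_n$ with worst-case probability at least $1/3$. Theorems 1, 3 and 4 give the following.

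**Corollary 1** *Let $2<p\le\infty$ and $L>\|f_0\|_{t,2}$. The unlinked minimax rate in $\mathsf B_p$ over $\mathcal J_t(L,\varepsilon_n)$ is*

$$n^{-1/2}+(\varepsilon_n/n)^{(2t+d/p)/(2t+d)}$$

*in each of the following cases:*

1. *$t>0$ and $\inf_n\varepsilon_n>0$;*
2. *$t>d/4$, $\varepsilon_n\in[0,1]$ is arbitrary, and either $G=\mathbb T^d$ or $p=\infty$.*

In particular, for $d/4<t\le d/2$, the rate $n^{-1/2}$ is attainable in the supremum norm if and only if

$$\varepsilon_n=O\big(n^{1/2-d/(4t)}\big).$$

The admissible dependence thus grows continuously from about $n^{-1/2}$, near the classical threshold $d/4$, to order one at $d/2$. For $\varepsilon_n\to0$ outside Case 2, we do not claim that the lower bound of Theorem 1 is sharp.

**Corollary 2** *Let $G$ be $\mathbb T^d$ or $\mathbb R^d$, and let $t>0$ and $2<p\le\infty$. The following are equivalent:*

1. *$t\ge d(1/2-1/p)$.*
2. *There are unlinked estimators $T_n$ such that $\|T_n-f*g\|_p=O_{\Pr}(n^{-1/2})$ for every $\pi\in\mathcal J_t$.*
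3. *There are unlinked estimators $T_n$ such that $\sqrt n(T_n-f*g)$ converges in law in $\mathsf B_p$ to a centered Gaussian variable for every $\pi\in\mathcal J_t$.*

*Proof* The first statement implies the third by Theorem 3, and the third implies the second. If $t<t_p$, then $n^{-1/2}=o(n^{-\gamma})$, and Theorem 2 excludes the second. □

*Remark 1* (Inner Products) The rates in Corollary 1 with $p=\infty$ are also the unlinked minimax rates for the real parameter $\int fg$. Indeed, replacing $Z$ by $-Z$ preserves the models and turns this parameter into $f*g(0)$, which gives the upper bounds. For the lower bounds, take $\alpha=1$ in the proof of Proposition 2 and replace $\Gamma$ by evaluation at the origin, using

$$f_\theta*g_\theta(0)=\int f_0^2+a^2h^d\|\psi\|_2^2\sum_i\xi_i\zeta_i.$$

The two-point construction in Theorem 1 also separates the convolutions at the origin. So the obstruction is already present at a single point.

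### 4.2 Comparison with Linked Samples

If the links are observed, one may use the estimator

$$\sum_{j\le j_*}k_j*\frac1{n(n-1)}\sum_{i\ne l}\delta_{Y_i+Z_l}.$$

In the notation of the proof of Theorem 4, the error of its $j$th summand is $L_j+\frac n{n-1}O_j$. For $t>d/4$ its risk in the supremum norm is therefore $O(n^{-1/2})$, uniformly over $\mathcal J_t(L,1)$. Theorem 4 with $\varepsilon=0$ gives the same rate for independent samples without links.

For $d/4<t<d/2$, neither dependence alone nor the absence of links alone slows the rate. Together they reduce it to $n^{-2t/(2t+d)}$. This is exactly the bound that Young's inequality gives for the quadratic remainder in the argument of [15], and by Theorem 1 no unlinked estimator improves on it.
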